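# The Optimal Tradeoff between Margin and Robustness to Adversarial Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier trained on perturbed data should stay close to the one that the clean data would have produced. We determine how close it can stay. Consider $n$ points in $\mathbb R^p$ with margin $\gamma$, an adversary with a separate budget for each point, and a learner that must keep a fraction $1-\delta$ of the maximum margin. We find, up to universal constants and for all $n$, $p$, $\delta\le 1/2$ and budgets below $\gamma/2$, the smallest worst-case displacement that any learner can guarantee. For small equal budgets $\epsilon$ it is $(\epsilon/\gamma)\sqrt{\min(p,\log n)/\delta}$. The robust max-margin classifier, the limit of adversarial training, has displacement of order $\sqrt{\epsilon/\gamma}$, the same as the ordinary max-margin classifier. In contrast, for equal budgets and $p\ge\log 2n$, every iterate of plain gradient descent after a polynomial burn-in attains the optimal tradeoff. Finally, we construct an efficient classifier that does not know the budgets. For $p\ge \log 2n$ it is optimal whenever the budgets take boundedly many values, and is always within a factor $O(\sqrt{\log\log n})$ of optimal.

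## I. Introduction

Training data is often collected from sources that the learner does not control, and small, deliberate changes to it can badly mislead a learning algorithm [1, 2]. Adversarial training has been proposed as a defense [3]. To judge this or any other defense, one needs to know how much robustness is possible and what it must cost.

Binary classification of separable data is the basic case. Here gradient descent (GD) converges in direction to the max-margin classifier [4, 5], with a margin deficit of order $\log n/\log t$ after $t$ steps [6]. Salehi and Hassibi [7] considered an adversary who moves the $i$-th training point by at most a known amount $\epsilon_i$. They introduced the robust max-margin (RM) classifier and identified it as the limit of adversarial training. Related convergence results appear in [8] and, for arbitrary step sizes, in [9]. These works describe the classifier that training selects. They leave open how far the adversary can move it, and whether another classifier would move less.

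In this paper we answer both questions. We give a formula for the optimal tradeoff between margin and sensitivity to the training data, over all learning rules and for every vector of budgets. The formula shows that the RM classifier improves on max-margin by at most a constant factor in the worst case, while giving up any fixed fraction of the margin changes the sensitivity from order $\sqrt\epsilon$ to order $\epsilon$. We then show that ordinary GD travels along the optimal tradeoff curve, and that knowing the budgets is worth very little.

Stability of learning algorithms is usually studied under replacement of a sample or with fixed regularization [10, 11, 12]. Optimality of early stopping has been studied for statistical risk [13], and Lipschitz continuity of algorithms for graph problems [14]. The closest results to ours are geometric. Nearest points of convex sets are $1/2$-Hölder functions of the set [15]. Selecting a point from an arbitrary convex body costs a Lipschitz constant of order $\sqrt p$, attained by the Steiner point [16]. A factor $\sqrt{\log n}$ arises in extending Lipschitz maps from $\ell_\infty^n$ to Hilbert space [17]. Our proofs borrow Steiner averaging in its functional form [18], a hypercube argument in the style of Enflo [19], and the piecewise linear soft-max of Epasto et al. [20], for which we prove a new inequality. We know of no earlier matching bounds for the sensitivity of large-margin classification, even with equal budgets.

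Section II gives background and Section III defines the problem. Section IV states the results, and Sections V–VIII contain the proofs.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. The relation $f\lesssim g$ means $f\le Cg$ for a universal constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$. For $s\in\mathbb R^n$, $s_{(k)}$ is the $k$-th largest of the numbers $|s_i|$. For $I\subseteq\{1,\dots,n\}$, $\mathrm{unif}(I)\in\mathbb R^n$ is the uniform probability vector on $I$, with $\mathrm{unif}(\emptyset)=0$. For nonzero vectors we will use

$$\Big\|\frac{w}{\|w\|}-\frac{w'}{\|w'\|}\Big\|\le \frac{2\|w-w'\|}{\|w\|}.\tag{1}$$

### B. Background: the max-margin and RM classifiers

Given data $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, $1\le i\le n$, put $b_i=y_ix_i$. We identify the dataset with the matrix $B$ whose rows are $b_i^T$. A unit vector $u$ defines the classifier $\mathrm{Sign}(u^Tx)$, and its *margin* on $B$ is $\min_i b_i^Tu$. Let $\gamma_B$ be the maximum margin. Moving every point by at most $\epsilon$ changes $\gamma_B$ by at most $\epsilon$.

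If $\gamma_B>0$, the maximum is attained by a unique $u_M$, the max-margin classifier, and $\gamma_Bu_M$ is the point of $\mathrm{conv}(b_1,\dots,b_n)$ nearest to the origin. Hence, for unit $u$,

$$\min_i b_i^Tu\ge(1-\delta)\gamma_B\quad\Longrightarrow\quad\|u-u_M\|\le\sqrt{2\delta}.\tag{2}$$

The RM classifier of [7] minimizes $\|w\|$ subject to $b_i^Tw\ge1+\epsilon_i\|w\|$ for all $i$. Its direction maximizes $\min_i(b_i^Tu-\epsilon_i)$ over unit vectors, and it exists when this maximum is positive.

## III. Sensitivity to adversarial perturbation

Fix $n,p\ge2$, $\gamma>0$ and $R\in[10\gamma,\infty]$. The clean dataset belongs to the class

$$\mathcal C=\{B:\ \gamma_B\ge\gamma,\ \ \|b_i\|\le R\text{ for all }i\}.$$

The adversary sees $B$ and replaces it by $B+Z$, where the rows of $Z$ satisfy $\|z_i\|\le\epsilon_i$. We number the points so that

$$\gamma/2>\epsilon_1\ge\epsilon_2\ge\dots\ge\epsilon_n\ge0,\qquad\epsilon_1>0 .$$

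In this range the RM classifier exists on every perturbed dataset.

**Definition 1.** A *rule* is any map $\mathcal A$ from datasets to unit vectors. It may depend on all the parameters, including the budgets. It is *$\delta$-accurate* if $\mathcal A(B)$ has margin at least $(1-\delta)\gamma_B$ for every $B\in\mathcal C$. Its *sensitivity* is

$$S(\mathcal A)=\sup_{B\in\mathcal C}\ \sup_{\|z_i\|\le\epsilon_i}\|\mathcal A(B+Z)-\mathcal A(B)\|.$$

The adversary cannot change the prediction at a test point with $|x^T\mathcal A(B)|>S(\mathcal A)\|x\|$. Sensitivity also measures the generalization error that the adversary can add.

**Lemma 1.** Let test features be standard Gaussian, with labels $\mathrm{Sign}(x^Tw^\star)$, and let $\mathcal A$ be $\delta$-accurate with $\delta<1$. The supremum of the increase in test error, over $B\in\mathcal C$, all $w^\star$ that separate $B$, and all allowed $Z$, lies between $S(\mathcal A)/\pi$ and $S(\mathcal A)/2$.

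*Proof.* The error of $u$ is $\angle(u,w^\star)/\pi$. The increase is therefore at most $\angle(\mathcal A(B),\mathcal A(B+Z))/\pi$, with equality for $w^\star=\mathcal A(B)$. The angle between two unit vectors is between $1$ and $\pi/2$ times their distance. ∎

## IV. Main Results

Section IV-A gives the optimal tradeoff. Section IV-B shows that GD attains it for equal budgets, and Section IV-C treats unknown budgets.

### A. The Optimal Tradeoff

Define

$$\Psi(\delta)=\max_{1\le k\le n}\ \min\left\{\frac{\epsilon_k}{\gamma}\sqrt{\frac{\min(p,\log 2k)}{\delta}},\ \sqrt{\frac{\epsilon_k}{\gamma}}\right\}.$$

**Theorem 1.** For every vector of budgets as above and every $\delta\in(0,1/2]$,

$$\inf\{S(\mathcal A):\ \mathcal A\text{ is }\delta\text{-accurate}\}\ \asymp\ \Psi(\delta).$$

The upper bound is attained by a rule that uses only the order of the budgets.

For example, let $\delta=1/2$ and let the adversary move $k$ points by a small amount $\epsilon$. The optimal sensitivity is then of order $(\epsilon/\gamma)\sqrt{\min(p,\log 2k)}$. Thus no accurate rule has a Lipschitz constant that depends on the margin and the radius alone.

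**Corollary 1.** For every vector of budgets, the max-margin classifier and the RM classifier both have sensitivity $\asymp\sqrt{\epsilon_1/\gamma}$.

*Proof.* Both rules are $(\epsilon_1/\gamma)$-accurate, so the term $k=1$ in Theorem 1 gives the lower bound. Whether trained on $B$ or on $B+Z$, both have margin at least $\gamma_B-2\epsilon_1$ on $B$. The upper bound follows from (2). ∎

**Remark 1.** These are worst-case statements, and they are compatible with the advantage of RM seen in the random experiment of [7]. The lower bound also holds for randomized accurate rules, with the expected distance under any coupling. Indeed, on $\mathcal C$ the mean output has norm at least $1/2$, its normalization is an accurate rule, and our proof compares only datasets in $\mathcal C$.

### B. Optimality of GD Iterates

Let $\ell(x)=\log(1+e^{-x})$ and $\mathcal L(w)=\frac1n\sum_i\ell(b_i^Tw)$. Consider GD with no adversarial term:

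$$w_0=0,\qquad w_{t+1}=w_t-\eta\nabla\mathcal L(w_t).$$

Let $\mathcal G_t$ be the rule $B\mapsto w_t/\|w_t\|$.

**Theorem 2.** Let $R<\infty$ and $\eta\le1/(2R^2)$. For every $t$ such that $T:=\log(\eta\gamma^2t)\ge96\log 2n$, the rule $\mathcal G_t$ is $\delta_t$-accurate with $\delta_t=48\log(2n)/T$, and

$$S(\mathcal G_t)\lesssim\min\Big\{\frac{\epsilon_1}{\gamma}\sqrt T,\ \sqrt{\frac{\epsilon_1}{\gamma}}\Big\}.$$

If the budgets are equal and $p\ge\log 2n$, the right side is $\asymp\Psi(\delta_t)$.

**Remark 2.** The margin rate is known [6]. The new statements are the sensitivity bound and its optimality. They show that the slow convergence of GD is exactly the price of its robustness: for small equal budgets and $p\ge\log 2n$, any rule that meets this sensitivity bound must give up a fraction $\gtrsim\log(2n)/T$ of the margin.

### C. The Shapley Classifier

We now construct a rule that treats all points alike and uses no information about the budgets. For $\rho>0$ and $a\in\mathbb R^n$, let

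$$\lambda(a)=\frac1\rho\int_0^\rho\mathrm{unif}\{i:\ a_i\ge\max_j a_j-r\}\,dr.\tag{3}$$

This is an integral form of the piecewise linear soft-max of [20]. It is also a normalized Shapley value of the airport game [21]. The *Shapley classifier* is the unit vector $u$ that solves

$$u=\frac{B^T\lambda(-Bu)}{\|B^T\lambda(-Bu)\|},\qquad\rho=\delta\gamma.\tag{4}$$

In words, take the centroid of the points whose margin is within $r$ of the smallest, and average over $r\in[0,\rho]$. The classifier must point toward this average.

The map $\lambda$ is not a gradient in general. The first inequality below takes the place of convexity and smoothness of a loss. The second is a version of a bound in [20].

**Lemma 2.** For all $a,a',s\in\mathbb R^n$, the map (3) satisfies

$$\big(\lambda(a')-\lambda(a)\big)^T(a'-a+s)\ \ge\ -\frac1{2\rho}\sum_{k=1}^n\frac{s_{(k)}^2}{k},$$

and $\|\lambda(a')-\lambda(a)\|_1\le4\rho^{-1}(1+\log n)\|a'-a\|_\infty$.

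**Theorem 3.** Let $\delta\in(0,1/2]$. Equation (4) has a unique solution $\mathcal H(B)$ for every separable $B$, and the rule $\mathcal H$ is $\delta$-accurate. Moreover:

i. For every vector of budgets and every $0\le j\le n$, with $\epsilon_{n+1}=0$,
$$S(\mathcal H)\le\frac{2\epsilon_1}{\gamma}+\Big(\frac1{\delta\gamma^2}\sum_{k\le j}\frac{\epsilon_k^2}{k}+\frac{4\epsilon_{j+1}}{\gamma}\Big)^{1/2}.$$

ii. If $p\ge\log 2n$ and the budgets take $m$ distinct values, then
$$S(\mathcal H)\lesssim\Psi(\delta)\sqrt{\min(m,\log\log 2n)}.$$

iii. For $B\in\mathcal C$ and $R<\infty$, $\mathcal H(B)$ can be computed to error $\xi\le1/2$ in $O\big((R/\gamma)^4\delta^{-2}\log^2(2n)\log(1/\xi)\big)$ iterations. Each uses one sort and two matrix-vector products.

**Remark 3.** By (ii), one rule is optimal against every adversary who moves some subset of the points by at most $\epsilon$, without knowing the subset, its size, or $\epsilon$. If instead $\sum_i\|z_i\|^q\le\epsilon^q$ with $q\ge1$ and $\epsilon<\gamma/2$, then (i) with $\epsilon_k=\epsilon k^{-1/q}$ bounds the displacement by $O\big((\epsilon/\gamma)\sqrt{q/\delta}\big)$, independently of $n$ and $p$. We do not know whether the factor $\sqrt{\log\log 2n}$ can be removed for general unknown budgets.

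**Remark 4.** The robust margin of [7] can be kept as well. Replace $-Bu$ in (4) by $\boldsymbol\epsilon-Bu$, where $\boldsymbol\epsilon=(\epsilon_i)$. The proof of (i) is unchanged. The weights are supported within $\rho$ of the minimum, so for every unit $v$,

$$\min_i(b_i^Tu-\epsilon_i)\ge\|B^T\lambda\|-\boldsymbol\epsilon^T\lambda-\rho\ge\min_i(b_i^Tv-\epsilon_i)-\rho.$$

Thus the robust margin is within $\rho$ of that of the RM classifier.

## V. Proof of Lemma 2

For $x\in\mathbb R^n$ let $\varphi(x)=\int_0^\infty\mathrm{unif}\{i:x_i\ge r\}\,dr$. Then $\lambda(a)=\varphi(x)/\rho$ for $x=a+(\rho-\max_j a_j)\mathbf 1$. Define $x'$ from $a'$ in the same way, and put $d=x'-x$. Since $\lambda(a')-\lambda(a)$ is orthogonal to $\mathbf 1$, we may replace $a'-a$ by $d$ in the first inequality.

Let $e^{(k)}=\mathrm{unif}\{1,\dots,k\}$, with $e^{(0)}=0$. On the closed cone where $x_1\ge\dots\ge x_m\ge0$ and the other coordinates are nonpositive, $\varphi$ is the linear map

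$$Jx=\sum_{k\le m}x_k\big(e^{(k)}-e^{(k-1)}\big).$$

These cones, for $0\le m\le n$, and their coordinate permutations cover $\mathbb R^n$. Splitting the segment $[x,x']$ among them shows that $\varphi(x')-\varphi(x)$ is a convex combination of the vectors $Jd$ of the various cones. So it suffices to treat one cone.

Put $v=d+s$. Let $\bar v_k=v^Te^{(k)}$ and $c_k=\bar v_k-\bar v_{k-1}$. Then

$$v_k=\bar v_{k-1}+kc_k,\qquad 2\bar v_{k-1}c_k=\bar v_k^2-\bar v_{k-1}^2-c_k^2.$$

Therefore

$$v^TJd=\sum_{k\le m}(v_k-s_k)c_k=\frac{\bar v_m^2}{2}+\sum_{k\le m}\Big[\big(k-\tfrac12\big)c_k^2-s_kc_k\Big]\ge-\sum_{k\le m}\frac{s_k^2}{4k-2}.$$

Since $4k-2\ge2k$, the rearrangement inequality gives the first claim. The second follows from $\|e^{(k)}-e^{(k-1)}\|_1\le2/k$ and $\|d\|_\infty\le2\|a'-a\|_\infty$. ∎

## VI. Proof of Theorem 1

### A. A perturbation lemma

Call a continuous map $\lambda$ from $\mathbb R^n$ to the probability simplex a *weighting* if $(\lambda(a')-\lambda(a))^T(a'-a)\ge0$ for all $a,a'$. For $\kappa\in\mathbb R_+^n$ let

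$$Q(\kappa)=\sup\big\{-(\lambda(a')-\lambda(a))^T(a'-a+s):\ a,a'\in\mathbb R^n,\ |s_i|\le\kappa_i\big\}.$$

Note that $Q\ge0$ and $Q(0)=0$.

**Lemma 3.** Let $\lambda$ be a weighting and let $\|h\|<\gamma_B$. There is a unique unit vector $u$ such that

$$B^T\lambda(-Bu)+h=\mu u\quad\text{for some }\mu>0,\tag{5}$$

and $\mu\ge\gamma_B-\|h\|$. Suppose $(u',\mu')$ solves (5) for $h'$ and $B'=B+Z$, where $\|z_i\|\le\kappa_i$. Then, with $\bar\mu=(\mu+\mu')/2$,

$$\|u'-u\|\le\frac{\|\kappa\|_\infty+\|h'-h\|}{\bar\mu}+\sqrt{\frac{Q(\kappa)}{\bar\mu}}.\tag{6}$$

*Proof.* Every convex combination of the $b_i$ has norm at least $\gamma_B$. So the left side of (5) has norm at least $\gamma_B-\|h\|>0$ for every $u$. Its normalization is a continuous map of the unit ball into itself, and Brouwer's theorem gives a solution.

Put $\Delta=u'-u$, $a=-Bu$, $a'=-B'u'$ and $s=Zu$. Then $|s_i|\le\kappa_i$ and $B'\Delta=-(a'-a+s)$. Since $u$ and $u'$ are unit vectors,

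$$\begin{aligned}\bar\mu\|\Delta\|^2&=(\mu'u'-\mu u)^T\Delta\\&=(\lambda(a')-\lambda(a))^TB'\Delta+\big(Z^T\lambda(a)+h'-h\big)^T\Delta\\&\le Q(\kappa)+\big(\|\kappa\|_\infty+\|h'-h\|\big)\|\Delta\|.\end{aligned}$$

This implies (6). Taking $\kappa=0$ and $h'=h$ gives uniqueness. ∎

For the rest of this section, rescale so that $\gamma=1$, and write $\Psi=\Psi(\delta)$.

### B. The upper bound

**The weighting.** We use an exponential weighting whose steepness at each point depends on the rank of that point's budget. Let $\rho=\delta/4$ and $\beta_k=2\log(2k)/\rho$, and define

$$\Phi(a)=\min_{\nu\in\mathbb R}\Big\{\nu+\sum_k\beta_k^{-1}e^{\beta_k(a_k-\nu)}\Big\}.$$

This function is convex and smooth. Its gradient is $\lambda_k(a)=e^{\beta_k(a_k-\nu)}$, where the minimizer $\nu=\nu(a)$ is determined by $\sum_k\lambda_k=1$. Hence $\lambda$ is a weighting, and $\Phi$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Since $\sum_k(2k)^{-2}<1$, we have $\max_k a_k\le\nu\le\max_k a_k+\rho$. As $\beta_k^{-1}\le\rho$, it follows that

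$$\max_k a_k\le\Phi(a)\le\max_k a_k+2\rho.\tag{7}$$

To bound $Q$, write $\lambda=\lambda(a)$, $\lambda'=\lambda(a')$ and $r_k=(a_k'-\nu(a'))-(a_k-\nu(a))$. By the mean value theorem, $\lambda_k'-\lambda_k=H_kr_k$ with $0\le H_k\le\beta_k(\lambda_k+\lambda_k')$. Since $\lambda'-\lambda$ is orthogonal to $\mathbf 1$,

$$-(\lambda'-\lambda)^T(a'-a+s)=-\sum_kH_kr_k(r_k+s_k).$$

The $k$-th term on the right is at most $H_ks_k^2/4$, and also at most $|\lambda_k'-\lambda_k|\,|s_k|$. Summing gives

$$Q(\kappa)\le2\max_k\min\Big\{\frac{2\kappa_k^2\log 2k}{\delta},\ \kappa_k\Big\}.\tag{8}$$

**The rule.** Let $\sigma=\sqrt\delta/4$. For $\gamma_B\ge1/2$, let $u_h(B)$ solve (5), and let $\bar u(B)$ be its average over $h$ uniform in the ball of radius $\sigma$. Each $u_h$ has positive inner product with $u_M$, so $\bar u\neq0$. Set $\mathcal A(B)=\bar u/\|\bar u\|$. Every dataset below has maximum margin at least $1/2$, so (6) always applies with $\bar\mu\ge1/4$.

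Equation (5) is the optimality condition for the concave problem

$$V_B(h)=\max_{\|u\|\le1}\{h^Tu-\Phi(-Bu)\}.$$

So $u_h$ is its unique maximizer, and $\nabla V_B(h)=u_h$.

**Accuracy.** Let $B\in\mathcal C$. By (6), $\|u_h-u_0\|\le4\sigma$. Using (7) and the optimality of $u_h$ and of $u_0$,

$$-\min_i b_i^Tu_h\le\Phi(-Bu_h)\le\Phi(-Bu_0)+h^T(u_h-u_0)\le-\gamma_B+2\rho+4\sigma^2\le-\gamma_B+\delta.$$

Averaging gives $\min_i b_i^T\bar u\ge(1-\delta)\gamma_B$. Hence $1/2\le\|\bar u\|\le1$, and $\mathcal A$ is $\delta$-accurate.

**Sensitivity.** By (1), it suffices to show that $\bar u$ moves by $O(\Psi)$. We apply the perturbation in two stages.

First move the points with $\log 2k\le p$. For this stage (8) gives $Q\le4\Psi^2$. Also $\epsilon_1\le\Psi$. By (6), each $u_h$, and hence $\bar u$, moves by at most $8\Psi$.

Next move the remaining points, if there are any. Let $j$ be the first index with $\log 2j>p$, so that each of them moves by at most $\epsilon_j$. By (6) and (8), $\bar u$ moves by $O(\sqrt{\epsilon_j})$. There is also a second bound. With $\omega$ uniform on the unit sphere, the divergence theorem gives

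$$\bar u(B)=\frac p\sigma\,\mathbb E\big[V_B(\sigma\omega)\,\omega\big].$$

In this stage $V_B$ changes by at most $\epsilon_j$ at every point, and $\mathbb E|e^T\omega|\le p^{-1/2}$ for each unit vector $e$. So $\bar u$ moves by at most $\epsilon_j\sqrt p/\sigma=4\epsilon_j\sqrt{p/\delta}$. The smaller of the two bounds is $O(\Psi)$, by the term $k=j$ of $\Psi$.

### C. The lower bound

Let $\mathcal A$ be $\delta$-accurate. Fix $k$ with $\epsilon:=\epsilon_k>0$, and put $\theta=\max(\delta,\epsilon)\le1/2$. The rule is then also $\theta$-accurate. We show that $S(\mathcal A)$ is at least a constant times the $k$-th term of $\Psi$.

Suppose $B$ and $B'$ are joined by a path in $\mathcal C$ of duration $D$, along which only the first $k$ points move, each at speed at most one. Cutting the path into pieces of duration at most $\epsilon$ gives

$$\|\mathcal A(B)-\mathcal A(B')\|\le\lceil D/\epsilon\rceil\,S(\mathcal A).\tag{9}$$

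**Case 1: $k\ge2$.** Let

$$d=\min\{p-1,\lfloor\log_2k\rfloor,\lfloor\theta/\epsilon\rfloor\}\ge1,\qquad c=1-\tfrac32\theta\ge\tfrac14,\qquad s=\sqrt{1-c^2}\le\sqrt{3\theta}.$$

Take orthonormal vectors $e_0,\dots,e_d$. For $\xi\in\{\pm1\}^d$ define the unit vector

$$q_\xi=ce_0+\frac s{\sqrt d}\sum_{j=1}^d\xi_je_j.$$

The dataset $B^\xi$ has as its first $2^d\le k$ points

$$b_\zeta=q_\zeta+\frac{1-q_\zeta^Tq_\xi}{c}\,e_0,\qquad\zeta\in\{\pm1\}^d,$$

and all its other points equal $e_0/c$. Every point has norm at most $9$ and inner product $1$ with $q_\xi$. Also $b_\xi=q_\xi$ is a unit vector. So the maximum margin is exactly $1$, and $B^\xi\in\mathcal C$.

Write $u_j(\xi)=e_j^T\mathcal A(B^\xi)$. Accuracy at the point $b_\xi$ gives

$$1-\theta\le c+\frac s{\sqrt d}\sum_{j=1}^d\xi_ju_j(\xi),\qquad\text{so}\qquad\sum_{j=1}^d\xi_ju_j(\xi)\ge\sqrt{\frac{\theta d}{12}}.$$

Average over $\xi$, and in the $j$-th term pair $\xi$ with the vertex obtained by flipping its $j$-th sign. This yields adjacent vertices $\xi,\xi'$ with

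$$\|\mathcal A(B^\xi)-\mathcal A(B^{\xi'})\|\ge\sqrt{\theta/(3d)}.$$

Corresponding points of these two datasets differ only along $e_0$, by at most $2s^2/(cd)\le24\theta/d$. Pass from $B^\xi$ to $B^{\xi'}$ by first making all the increases along $e_0$ and then all the decreases. In the first phase $q_\xi$ has margin at least $1$, and in the second phase $q_{\xi'}$ does. So the path stays in $\mathcal C$, and $D\le48\theta/d$. Since $d\epsilon\le\theta$, we have $\lceil D/\epsilon\rceil\le49\theta/(d\epsilon)$. Now (9) gives

$$S(\mathcal A)\gtrsim\epsilon\sqrt{d/\theta}.$$

If $d=\lfloor\theta/\epsilon\rfloor$, this is $\gtrsim\sqrt\epsilon$. Otherwise $\theta=\delta$ and $d\gtrsim\min(p,\log 2k)$. Either way we obtain the $k$-th term of $\Psi$.

**Case 2: $k=1$.** Let $q(\phi)=\cos\phi\,e_0+\sin\phi\,e_1$ and $\alpha=\arccos(1-\theta)$, so that $\alpha\le\pi/3$ and $\alpha\asymp\sqrt\theta$. Whenever $B\in\mathcal C$ and $\gamma_B=\|b_i\|$, accuracy forces $\mathcal A(B)$ to lie within angle $\alpha$ of $b_i$.

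If $\alpha\le\pi/9$, put $r=1/\cos3\alpha\le2$ and $b_2=\dots=b_n=rq(0)$. Move $b_1$ in a straight line from $q(3\alpha)$ to $r^2q(3\alpha)$. The direction $q(3\alpha)$ has margin $1$ throughout. At the start $\gamma_B=\|b_1\|$, and at the end $\gamma_B=\|b_2\|$. So the output turns by at least $\alpha$, while $D=\tan^2 3\alpha\lesssim\theta$.

If $\alpha>\pi/9$, then $\theta\asymp1$. Put $b_2=\dots=b_n=4q(0)$ and move $b_1=q(\phi)$ from $\phi=-5\pi/12$ to $\phi=5\pi/12$. Since $4\cos(5\pi/12)>1$, we have $\gamma_B=\|b_1\|=1$ throughout. So the output turns by at least $\pi/6$, while $D=5\pi/6\lesssim\theta$.

In both situations (9) gives $S(\mathcal A)\gtrsim\epsilon/\sqrt\theta=\min\{\epsilon/\sqrt\delta,\sqrt\epsilon\}$. ∎

## VII. Proof of Theorem 2

Let $g=-\ell'$, a decreasing function. We use the elementary facts

$$0\le\ell''\le\min(1,g),\qquad g=1-e^{-\ell},\qquad\ell(1-\ell/2)\le g\le\ell\le e^{-x}.$$

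Every point, clean or perturbed, satisfies $\eta\|b_i\|^2\le1$. Hence $\nabla^2\mathcal L\preceq\eta^{-1}\min(1,\mathcal L)\,I$. Write $\Gamma=\gamma_B$ and $T_B=\log(\eta\Gamma^2t)$.

**Norm and loss.** Since $\mathcal L$ is convex and $\eta^{-1}$-smooth, $\mathcal L(w_j)$ is nonincreasing, and for every $v$,

$$\|w_{j+1}-v\|^2\le\|w_j-v\|^2+2\eta\big(\mathcal L(v)-\mathcal L(w_{j+1})\big).$$

Suppose $T_B\ge1$. As in [5], take $v=(T_B/\Gamma)u_M$, for which $\mathcal L(v)\le e^{-T_B}$. Summing shows that $\|w_j-v\|^2+2\eta j\mathcal L(w_j)\le(T_B^2+2)/\Gamma^2$ for $j\le t$. Therefore

$$\max_{j\le t}\|w_j\|\le\frac{3T_B}{\Gamma},\qquad\mathcal L(w_t)\le\frac{T_B^2+2}{2}\,e^{-T_B}\le2e^{-T_B/2}.\tag{10}$$

**Margin.** Let $B\in\mathcal C$, so that $T_B\ge T$, and put $x_j=n\mathcal L(w_j)$. Let $t_0\le t$ be the first time with $\eta\Gamma^2t_0\ge4n^2$. Since $\eta\Gamma^2\le1$, applying (10) at time $t_0$ gives $x_{t_0}\le1$ and $\Gamma\|w_{t_0}\|\le9\log 2n$.

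Let $j\ge t_0$. On the segment $[w_j,w_{j+1}]$ the loss is at most $\mathcal L(w_j)\le x_j$. The Hessian bound then gives

$$\mathcal L(w_j)-\mathcal L(w_{j+1})\ge\eta\|\nabla\mathcal L(w_j)\|^2(1-x_j/2).$$

Each individual loss is at most $x_j$, so

$$\|\nabla\mathcal L(w_j)\|\ge-u_M^T\nabla\mathcal L(w_j)\ge\Gamma\mathcal L(w_j)(1-x_j/2).$$

Combining these with $(1-x/2)^{-2}\le1+3x$ on $[0,1]$, we get

$$\Gamma\|w_{j+1}-w_j\|\le\frac{x_j-x_{j+1}}{x_j(1-x_j/2)^2}\le\log\frac{x_j}{x_{j+1}}+3(x_j-x_{j+1}).$$

With $M=\log(1/(2x_t))$, summation yields $\Gamma\|w_t\|\le M+12\log 2n$.

On the other hand, $e^{-b_i^Tw_t}=e^{\ell(b_i^Tw_t)}-1\le2x_t$. Together with (10), this gives

$$\Gamma\|w_t\|\ge\min_i b_i^Tw_t\ge M\ge T_B/2-\log 4n\ge T_B/4.\tag{11}$$

So the margin of $w_t/\|w_t\|$ is at least $\Gamma(1-12\log(2n)/M)\ge\Gamma(1-\delta_t)$.

**Sensitivity.** Let primes refer to the run on $B'=B+Z$, and put $\Delta_j=w_j'-w_j$. Write the update as $w_{j+1}=w_j+\eta B^T\alpha_j$, where $\alpha_{j,i}=g(b_i^Tw_j)/n$. Fix $j<t$ and let

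$$s=Zw_j,\qquad r=B'w_j'-Bw_j=B'\Delta_j+s.$$

By (10), $\|s\|_\infty\le A:=3\epsilon_1T_B/\Gamma$. By the mean value theorem, $\alpha_j'-\alpha_j=-Hr$ for a diagonal matrix $H$ with $0\le H_i\le\min\{1/n,\ \alpha_{j,i}+\alpha'_{j,i}\}$. Thus

$$\Delta_{j+1}=\big(\Delta_j-\eta B'^THr\big)+\eta Z^T\alpha_j.$$

Cauchy–Schwarz and $\operatorname{tr}H\le1$ give $\eta\|B'^THr\|^2\le r^THr$. Therefore

$$\|\Delta_j-\eta B'^THr\|^2\le\|\Delta_j\|^2+\eta\sum_iH_i(2s_ir_i-r_i^2).$$

The $i$-th summand is at most $H_is_i^2$, and also at most $2|s_i|\,|\alpha'_{j,i}-\alpha_{j,i}|$. Hence

$$\|\Delta_{j+1}\|\le\Big(\|\Delta_j\|^2+\eta\big(\|\alpha_j\|_1+\|\alpha_j'\|_1\big)\min(A^2,2A)\Big)^{1/2}+\eta\epsilon_1\|\alpha_j\|_1.$$

The main errors thus add in squares. Let $\tau=\eta\sum_{j<t}\|\alpha_j\|_1$, and define $\tau'$ likewise. Induction, using $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$ for $x,y,z\ge0$, gives

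$$\|\Delta_t\|\le\sqrt{(\tau+\tau')\min(A^2,2A)}+\epsilon_1\tau.$$

Since $u_M^Tw_t\ge\Gamma\tau$, (10) gives $\tau\le3T_B/\Gamma^2$. The same argument applies to $B'$, whose maximum margin lies in $[\Gamma/2,3\Gamma/2]$, and gives $\tau'\lesssim T_B/\Gamma^2$. By (1) and (11),

$$\|\mathcal G_t(B')-\mathcal G_t(B)\|\le\frac{8\Gamma}{T_B}\|\Delta_t\|\lesssim\min\Big\{\frac{\epsilon_1\sqrt{T_B}}{\Gamma},\ \sqrt{\frac{\epsilon_1}{\Gamma}}\Big\}.$$

Both terms decrease in $\Gamma$ when $T_B\ge1$, so we may replace $\Gamma$ by $\gamma$ and $T_B$ by $T$. For equal budgets and $p\ge\log 2n$, the maximum in $\Psi(\delta_t)$ is attained at $k=n$, and $\log(2n)/\delta_t=T/48$. This proves the last assertion. ∎

## VIII. Proof of Theorem 3

By Lemma 2 with $s=0$, the map (3) is a weighting. Lemma 3 with $h=0$ gives existence and uniqueness. The weights $\lambda(-Bu)$ are supported on points whose margin is within $\rho$ of the smallest. Hence

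$$\min_i b_i^Tu\ge\lambda^TBu-\rho=\|B^T\lambda\|-\rho\ge\gamma_B-\delta\gamma,$$

which proves accuracy.

**Part (i).** Split $s$ into its first $j$ coordinates and the rest. Apply Lemma 2 to the first part, and use $\|\lambda(a')-\lambda(a)\|_1\le2$ for the second. This gives

$$Q(\boldsymbol\epsilon)\le\frac1{2\rho}\sum_{k\le j}\frac{\epsilon_k^2}{k}+2\epsilon_{j+1}.$$

Now apply (6) with $\bar\mu\ge\gamma/2$.

**Part (ii).** Rescale so that $\gamma=1$, and let $j$ be the number of budgets that exceed $\Psi^2$. Then $\epsilon_{j+1}\le\Psi^2$ and $\epsilon_1\le\Psi$. For $k\le j$, the definition of $\Psi$ forces $\epsilon_k^2\le\delta\Psi^2/\log 2k$. Thus

$$\sum_{k\le j}\frac{\epsilon_k^2}{k}\le\delta\Psi^2\sum_{k\le n}\frac1{k\log 2k}\lesssim\delta\Psi^2\log\log 2n.$$

Also, a block of equal budgets ending at an index $k\le j$ contributes at most $\epsilon_k^2(1+\log k)\le2\delta\Psi^2$ to the sum, and there are at most $m$ blocks. Both bounds may be substituted into (i).

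**Part (iii).** Let $F(u)=B^T\lambda(-Bu)$. By Lemma 2, $(F(u)-F(v))^T(u-v)\le0$, and $F$ is $K$-Lipschitz with $K=4R^2(1+\log n)/\rho$. Start from $u=0$ and iterate $u^+=P(u+\eta F(u))$, where $P$ is the projection onto the unit ball and $\eta=\gamma/(2K^2)$.

Let $u^*=\mathcal H(B)$, so that $F(u^*)=\mu u^*$ with $\mu\ge\gamma$. The projection property and $\|u^+\|\le1$ give, respectively,

$$\|u^+-u^*\|^2\le\big(u-u^*+\eta F(u)\big)^T(u^+-u^*),\qquad F(u^*)^T(u^+-u^*)\le-\frac\gamma2\|u^+-u^*\|^2.$$

Therefore

$$\begin{aligned}\Big(1+\frac{\eta\gamma}2\Big)\|u^+-u^*\|&\le\big\|u-u^*+\eta\big(F(u)-F(u^*)\big)\big\|\\&\le\sqrt{1+\eta^2K^2}\,\|u-u^*\|\le\Big(1+\frac{\eta\gamma}4\Big)\|u-u^*\|.\end{aligned}$$

The error falls by a constant factor every $O(K^2/\gamma^2)$ iterations, which gives the stated count. ∎
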